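# The Exact Cost of Learning a Linearizing Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of learning a feedback linearization-based tracking controller online, for a multivariable plant whose unknown, state-dependent decoupling matrix is only assumed to be invertible. We show that singularities of the estimated decoupling matrix can be handled at arbitrarily small cost, by saturating the certainty-equivalent input at a self-adjusting level and holding it between events. The scheme needs no projection, probing noise, persistence of excitation or assumed boundedness. It yields a single controller which keeps every minimum phase plant in normal form inside a prescribed tube with probability one, while learning its linearizing law. Under process noise of intensity $\sigma^2$, the accumulated squared linearization error is at most $(m+o(1))\sigma^2\ln T$ for a plant with $m$ unknown parameters, and $O(T^{n/(n+2\alpha)})$ for an $\alpha$-smooth plant with $n$ states. Neither the constant nor the exponent can be improved. For finitely many distinguishable plants we solve the problem exactly: up to its boundary, the set of attainable expected costs is given by Kraft's inequality $\sum_i\exp(-J_i/2\sigma^2)\le 1$.

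## I. Introduction

Feedback linearization reduces nonlinear tracking to a linear design by inverting the decoupling matrix of the plant. An adaptive controller has to invert an estimate of this matrix, and the estimate may become singular even though the true matrix never does. This "loss of controllability" has limited the theory since the work of Sastry and Isidori [2]. The usual remedy confines the estimate to a convex set of nonsingular models, which takes substantial prior knowledge and is hard to combine with general function approximators.

Westenbroek et al. [1] avoid the inversion by learning the controller directly with policy gradients. They show that the errors concentrate near zero, provided that the true controller lies in the span of finitely many known functions, the closed loop is persistently exciting, and its states and parameters remain bounded. Their work leaves two basic questions. Can a controller learn the linearizing law of an arbitrary linearizable plant, with safety proved rather than assumed? And how much performance must it give up while learning?

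We answer both questions for plants in normal form with measured state. Our measure of performance is the accumulated squared linearization error $J(T)$, which is twice the time integral of the cost used in [1].

1. For noise-free, linearly parameterized plants, least squares achieves global asymptotic tracking with bounded signals from every initial estimate (Theorem 1).
2. One controller, which knows only the dimensions, the relative degree and a bound on the noise, keeps every plant within a prescribed tube and achieves $J(T)=o(T)$. It attains the optimal parametric and nonparametric rates simultaneously (Theorems 2 and 4).
3. If the plant is drawn from a distribution $\pi$ on finitely many distinguishable models, the infimum of the expected total cost over all controllers is exactly $2\sigma^2H(\pi)$, where $H$ is the Shannon entropy (Theorem 3). This value does not depend on the nonlinearities, the separation between the models, or the conditioning of the decoupling matrices.

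The design rests on one observation. Whatever the estimated model, there is an input which either solves the estimated linearizing equation or is very large compared with the residual it leaves. In the second case the model predicts a small response while the true plant produces a large one. Almost all of the resulting cost is then prediction error, and a good estimator can only accumulate a limited amount of that.

Our inputs are piecewise constant. Unlike [1], we monitor the state continuously and trigger input updates by events. Remark 1 explains why a fixed sampling period cannot work in this generality. All proofs are in the Appendix.

### A. Related Work

The schemes of [3]–[5] modify the linearizing law near singularities. They bound the tracking error but do not recover the exact law. The idea of applying a large input when the estimated gain is small goes back at least to Kosmatopoulos and Ioannou [3]. Funnel control [6] confines the error to a tube without a model, under a definiteness-type condition on the gain, and our outer loop borrows the barriers of [5], [6]. The data-driven design of [7] treats single-input plants whose gain has known sign. The event-triggered design of [8] relies on finite-time identification of noise-free parametric plants.

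For nonlinear systems, regret of order $\sqrt T$ up to logarithms is obtained in [9], [10], and logarithmic regret is obtained in [11] when the optimal policy is persistently exciting. Under an excitation condition, [12] obtains regret of order $\ln N+\ln T$ divided by a separation constant for $N$ models, and of order roughly $\sqrt{mT}$ for $m$ parameters. These works are set in discrete time and allow costs other than ours. For linear self-tuning regulators, the sharp logarithm law is due to Lai [13] and Guo [14], and Liu [15] recently treated unmodified least squares with an unknown gain. For scalar nonlinear plants with an unknown constant gain, [16] characterizes discrete-time stabilizability and attains excess cost $O(T/\ln^2T)$. We know of no earlier sharp cost bound for an unknown state-dependent decoupling matrix.

Several of our tools come from information theory and online learning. The identity between causal prediction error and mutual information is in [18], and the trade-off between code length and approximation error is in [19]. Our parametric lower bound follows Rissanen [20]. Raginsky [21] derived lower bounds for adaptive control from the divergence between the actual and ideal closed loops. Reductions from decision making to online regression appear in [22]. Optimality of certainty equivalence for a scalar diffusion with unknown gain and bounded input was shown in [23]. Our contribution is a reduction which loses nothing at singularities. This is what allows the upper and lower bounds to meet.

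### B. Preliminaries

We write $|\cdot|$ for the Euclidean norm and its induced norm, $\|f\|_t^2=\int_0^t|f|^2$ for signals, and $\|G\|_X=\sup_{x\in X}|G(x)|$ for maps. For $u\in\mathbb R^q$ we put $\bar u=(1,u)\in\mathbb R^{q+1}$. The letter $c$ denotes positive deterministic constants. The letter $C$ denotes almost surely finite constants which may be random, but which depend neither on time nor on the index of a model. Both may change from line to line.

## II. Feedback Linearization

### A. Multiple-input multiple-output systems

We consider plants with $q$ inputs, $q$ outputs and vector relative degree $\gamma=(\gamma_1,\dots,\gamma_q)$, in the normal form

$$
d\xi=A\xi\,dt+B\big[(b_p(x)+A_p(x)u)\,dt+dM\big],\qquad \dot\eta=f_0(\xi,\eta),\qquad dM=\Sigma(x)\,dW. \tag{1}
$$

Here $x=(\xi,\eta)\in\mathbb R^n$, and $\xi\in\mathbb R^{|\gamma|}$, with $|\gamma|=\sum_j\gamma_j$, lists each output $y_j$ and its first $\gamma_j-1$ derivatives. The pair $(A,B)$ consists of $q$ chains of integrators, so $B^TB=I$ and $B^TA=0$. The process $W$ is a standard Brownian motion, and $x(0)$ is arbitrary and deterministic. The input does not enter the equation for $\eta$, which is no restriction when $|\gamma|=n$. We collect the drift term and the decoupling matrix in $G_p=[\,b_p\ \ A_p\,]$, so that $G_p\bar u=b_p+A_pu$.

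**Assumption 1.** The maps $G_p$, $f_0$ and $\Sigma$ are locally Lipschitz. For every $x$, the matrix $A_p(x)$ is invertible and $|\Sigma(x)|\le\sigma$.

**Assumption 2.** The plant is minimum phase, in the sense that $|\eta(t)|\le\Gamma\big(|\eta(0)|+\sup_{[0,t]}|\xi|\big)$ for some nondecreasing function $\Gamma$.

**Assumption 3.** Each reference $y_{j,d}$ and its first $\gamma_j$ derivatives are continuous and bounded.

The controller measures $x$ and knows $\gamma$, the reference and the number $\sigma>0$. It does not know $G_p$, $f_0$, $\Sigma$ or $\Gamma$. We place no growth condition on $b_p$, $A_p$ or $A_p^{-1}$, and we allow $\Sigma=0$.

### B. Inversion and tracking

Let $\xi_d$ list the reference and its derivatives in the same order as $\xi$, and let $e=\xi-\xi_d$. Choose $K$ so that $\dot e=(A+BK)e$ reads $(\frac{d}{dt}+1)^{\gamma_j}(y_j-y_{j,d})=0$ in each channel. Let $e^\circ(t)=\exp((A+BK)t)e(0)$, and let $y^\circ$ be the corresponding output. This is the response of the exactly linearized, noise-free plant.

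Let $\Lambda e$ be the vector with entries $(\frac d{dt}+1)^{\gamma_j-1}(y_j-y_{j,d})$. Then $\Lambda B=I$ and $\Lambda(A+BK)=-\Lambda$. Put $s=\Lambda(e-e^\circ)$.

Fix a tube radius $\varrho\in(0,\infty]$. We use the outer loop

$$
v=y_d^{(\gamma)}+Ke+\nu(s). \tag{2}
$$

If $\varrho=\infty$ we set $\nu=0$ and $U(s)=|s|^2$, which gives the usual linear design. If $\varrho<\infty$ we set $U(s)=-\ln(1-|s|^2/\varrho^2)$ and $\nu=-\sigma^2\nabla U$.

The exact linearizing controller is $u_p=A_p^{-1}(v-b_p)$. For any input $u$, the *linearization error* and the *cost* are

$$
r=G_p(x)\bar u-v=A_p(x)(u-u_p),\qquad J(T)=\int_0^T|r|^2dt. \tag{3}
$$

The signal $r$ is the term written $W\phi$ in [1]. The controller sees it through the measured process $z$, where $z(0)=0$ and

$$
dz=B^Td\xi-v\,dt=r\,dt+dM. \tag{4}
$$

In terms of $z$, the closed loop is

$$
de=(A+BK)e\,dt+B(\nu\,dt+dz),\qquad ds=(-s+\nu)\,dt+dz,\qquad s(0)=0. \tag{5}
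$$

The cost is also a regret in the usual sense. Suppose that $\varrho=\infty$, $\Sigma=\sigma I$ and $\mathbb EJ(T)<\infty$, and let $w=r-s$ be the drift of $s$. Itô's formula gives

$$
\mathbb E\Big[|s(T)|^2+\int_0^T(|s|^2+|w|^2)\,dt\Big]=q\sigma^2T+\mathbb EJ(T),
$$

and $q\sigma^2T$ is the optimal value when the plant is known.

The *lifetime* $\tau$ is the first time at which $x$ escapes to infinity, $|s|$ reaches $\varrho$, or input updates accumulate. Stochastic integrals on $[0,\tau)$ are defined by localization.

**Lemma 1.** *For any input, almost surely and for all $t<\tau$,*

$$
U(s(t))+\|v\|_t^2\le C(1+t+J(t)). \tag{6}
$$

*If $\varrho<\infty$, then on $[0,\tau)$ the state stays in a deterministic compact set $X$, each output satisfies $|y_j-y_j^\circ|<\varrho$, and*

$$
\|u\|_t^2\le C(1+t+J(t)),\qquad \|u-u_p\|_t^2\le CJ(t). \tag{7}
$$

For $\varrho<\infty$, proving safety therefore amounts to proving that $\tau=\infty$.

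## III. Adaptive Control

An *estimator* is a continuous adapted process $\hat G(t)=[\,\hat b(t)\ \ \hat A(t)\,]$, computed from the measurements, which estimates $G_p(x(t))$. Its predicted linearization error and its prediction error are

$$
\hat r=\hat G\bar u-v,\qquad \Delta=\hat r-r .
$$

We call the estimator *regular* if $\hat G$ has a finite limit at $\tau$, almost surely on the event that $\tau<\infty$, $x$ has a finite limit at $\tau$, and $\|u\|_\tau<\infty$. We never require $\hat A$ to be invertible.

### A. Idealized continuous-time behavior

If we could always apply $u=\hat A^{-1}(v-\hat b)$, then $\hat r$ would vanish and the cost would equal the prediction error $\|\Delta\|_T^2$. We recall two standard estimators whose prediction error can be bounded for every input.

*Least squares.* Let $G_\theta$ depend affinely on $\theta\in\mathbb R^m$, with coefficients continuous in $x$, and write

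$$
G_\theta(x)\bar u=G_0(x)\bar u+\Phi(x,u)\theta. \tag{8}
$$

Starting from any $\hat\theta(0)$ and $P(0)\succ0$, put $\hat G=G_{\hat\theta}(x)$, where

$$
d\hat\theta=P\Phi^T(dz-\hat r\,dt),\qquad \tfrac d{dt}P^{-1}=\Phi^T\Phi. \tag{9}
$$

*Exponential weights.* Take a finite or countable dictionary of continuous models $G_i$, $i\ge1$. Give them weights $\pi_i>0$ such that $\sum_i\pi_i=1$ and $\sum_i\pi_i\|G_i\|_X<\infty$ for every compact $X$. With $r_i=G_i(x)\bar u-v$, put

$$
\hat G=\frac{\sum_i\pi_iL_iG_i(x)}{\sum_i\pi_iL_i},\qquad L_i(t)=\exp\Big(\frac1{\sigma^2}\int_0^tr_i^Tdz-\frac{\|r_i\|_t^2}{2\sigma^2}\Big). \tag{10}
$$

For the inputs used below, these integrals have pathwise versions [24], so neither estimator depends on the law of the plant.

**Lemma 2.** *Let the input be adapted and locally bounded on $[0,\tau)$.*

*(a) If $G_p=G_{\theta^*}$, then (9) is a regular estimator. With $\phi=\hat\theta-\theta^*$ and $V=\phi^TP^{-1}\phi$,*

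$$
V(t)+\|\Delta\|_t^2\le V(0)+\sigma^2\ln\det\big(P(0)P(t)^{-1}\big)+2\int_0^t\Delta^TdM. \tag{11}
$$

*If $\Sigma=0$, the last two terms may be omitted.*

*(b) For every plant, (10) is a regular estimator. With $\Delta_i=r_i-r$, for every $i$,*

$$
\|\Delta\|_t^2\le2\sigma^2\ln\frac1{\pi_i}+\|\Delta_i\|_t^2+2\int_0^t(\Delta-\Delta_i)^TdM. \tag{12}
$$

Both estimators average over models, and an average of invertible matrices can be singular. The idealized law therefore cannot be applied as it stands.

### B. Sampled-data control without singularities

Fix an accuracy $\delta>0$. The controller keeps a gain $\kappa$, initially $2$, and a counter $\chi$, initially $0$. At each sampling time $t_k$, beginning with $t_0=0$, it computes $a=v-\hat b$ and chooses $u_k$ as follows.

- If $\hat A$ is invertible, $u_k$ is the vector $\hat A^{-1}a$, scaled down to length $\kappa(1+|a|)$ if it is longer than that.
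- If $\hat A$ is singular, $u_k$ is a vector of length $\kappa(1+|a|)$ in $\ker\hat A$, chosen by a fixed Borel rule.

Let $\hat r_k=\hat A(t_k)u_k-a(t_k)$. The controller holds $u=u_k$ and integrates $\dot\chi=|\hat r_k|^2$. The next sampling time $t_{k+1}$ is the first time at which

$$
|\hat r(t)-\hat r_k|=\frac{\delta}{1+t}\qquad\text{or}\qquad \chi(t)=\frac{\delta^2}{\kappa}. \tag{13}
$$

In the second case, $\kappa$ is doubled and $\chi$ is reset to zero before the new input is computed.

We call this the *saturated controller*. Each holding interval has positive length, and on it (1) has locally Lipschitz coefficients. The closed loop is thus defined inductively up to $\tau$. The next lemma says that, whatever the estimator does, the cost matches the idealized one and the loop cannot fail at finite cost.

**Lemma 3.** *With any regular estimator, the saturated controller almost surely has the following properties.*

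*(a) $\big|\sqrt{J(t)}-\|\Delta\|_t\big|\le2\delta$ for all $t<\tau$.*

*(b) If $\tau<\infty$, then $J(\tau)=\infty$.*

**Remark 1.** The holding times cannot be fixed in advance, even for a known plant. Under any constant input, $dx=(x^3+u)\,dt+dW$ escapes within any given period with positive probability; see [17] for obstructions of this kind. Our sampling times will be shown not to accumulate, but we claim no uniform lower bound on their spacing.

### C. Convergence analysis

Assumptions 1–3 are in force from now on. We begin with the classical, linearly parameterized problem.

**Theorem 1.** *Suppose that $G_p=G_{\theta^*}$ in (8). Apply the saturated controller with least squares, from any initial estimate.*

*(a) If $\Sigma=0$ and $\varrho=\infty$, then $\tau=\infty$, the signals $x$, $\hat\theta$ and $u$ are bounded, $e(t)\to0$, and $\sqrt{J(\infty)}\le\sqrt{V(0)}+2\delta$.*

*(b) If $\varrho<\infty$, then almost surely $\tau=\infty$ and $\limsup_{T\to\infty}J(T)/\ln T\le m\sigma^2$.*

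Next we remove the parameterization. An *$m$-parameter family* is a locally Lipschitz map $(\theta,x)\mapsto G_\theta(x)$ on an open subset of $\mathbb R^m\times\mathbb R^n$. A plant belongs to the family if $G_p=G_{\theta^*}$ on all of $\mathbb R^n$ for some $\theta^*$. Neural networks with locally Lipschitz activations are examples. So are the parameterized controllers $\beta_\theta+\alpha_\theta v$ of [1], through $G_\theta=[\,-\alpha_\theta^{-1}\beta_\theta\ \ \alpha_\theta^{-1}\,]$.

**Theorem 2 (universal controller).** *Fix $n$, $\gamma$, $\sigma$ and $\varrho<\infty$, together with a countable, possibly empty, list of parametric families and individual models. There is one dictionary for which the saturated controller with exponential weights has the following properties, almost surely, for every plant, initial state and reference.*

*The lifetime is infinite, the state is bounded, and $|y_j(t)-y_j^\circ(t)|<\varrho$ for all $j$ and all $t\ge0$. Moreover:*

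*(a) If $\alpha\ge1$ is an integer and the derivatives of $G_p$ of order $\alpha-1$ are locally Lipschitz, then $J(T)=O(T^{n/(n+2\alpha)})$.*

*(b) If the plant belongs to a listed $m$-parameter family, then $\limsup_{T\to\infty}J(T)/\ln T\le m\sigma^2$.*

*(c) If the plant is a listed model, then $J(\infty)<\infty$.*

Part (a) applies to every plant with $\alpha=1$. By (7), the controller therefore always learns the exact linearizing input, in the sense that $\frac1T\int_0^T|u-u_p|^2dt\to0$. Its dictionary is infinite, and we make no claim about its computational efficiency. The controller of Theorem 1 is finite-dimensional.

### D. Optimality

For the lower bounds we take $\Sigma=\sigma I$, and we fix $f_0$, $x(0)$, $\varrho$ and the reference. Only $G_p$ varies. By (4) and (5), the paths of $x$ and $z$ determine each other causally, in the same way for every plant.

A *controller* is now any measurable nonanticipative map $u(t,z,\omega)\in\mathbb R^q$, where $\omega$ is an independent random seed. This includes policy-gradient schemes and controllers with continuously varying inputs. It is *admissible* for a set of plants if, for each of them, the closed loop has a global weak solution with $J(T)<\infty$ almost surely for all finite $T$.

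Let $\mathbb Q$ be the law of $(z,\omega)$ in the exactly linearized loop, where $z=\sigma W$. For two plants $G$ and $G'$, define

$$
\mathcal S_T(G,G')=\int_0^T\min_{u\in\mathbb R^q}\big(|G(x)\bar u-v|^2+|G'(x)\bar u-v|^2\big)\,dt. \tag{14}
$$

We call them *distinguishable* if $\mathcal S_\infty(G,G')=\infty$ holds $\mathbb Q$-almost surely. This means that no input serves both plants at finite cost along the ideal trajectory. The condition does not involve the adaptive controller.

For example, suppose that $|\gamma|=n$, $\varrho=\infty$ and $y_d$ is constant. The ideal loop is then an ergodic Gaussian process whose invariant law has full support. The integrand in (14) is a continuous function of $x$ which vanishes exactly where the two linearizing inputs agree. Two plants are therefore distinguishable if and only if their tracking controllers $x\mapsto u_p(x)$ are different functions.

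**Theorem 3 (exact cost).** *Let $G_1,\dots,G_N$ be plants, and let $\varrho\in(0,\infty]$. Write $J_i$ for the expected value of $J(\infty)$ when the plant is $G_i$.*

*(a) With weights $\pi$ on these plants, the saturated controller has $\tau=\infty$ almost surely, and*

$$
\sqrt{J_i}\le\sqrt{2\sigma^2\ln(1/\pi_i)}+2\delta .
$$

*On plant $G_i$, with probability at least $1-\lambda$, it also has $\sqrt{J(\infty)}\le2\sigma\sqrt{\ln(1/\pi_i)+2\ln(1/\lambda)}+2\delta$.*

*(b) If the plants are pairwise distinguishable, then every admissible controller satisfies*

$$
\sum_{i=1}^N\exp\Big(-\frac{J_i}{2\sigma^2}\Big)\le1. \tag{15}
$$

*For pairwise distinguishable plants it follows that budgets $J_i\le\ell_i$ can be met if $\sum_i\exp(-\ell_i/2\sigma^2)<1$, and cannot be met if this sum exceeds $1$. Over all admissible controllers,*

$$
\inf\max_iJ_i=2\sigma^2\ln N,\qquad \inf\sum_i\pi_iJ_i=2\sigma^2\sum_i\pi_i\ln\frac1{\pi_i}.
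$$

Inequality (15) is Kraft's inequality for code lengths $J_i/2\sigma^2$, measured in nats. In particular, no form of deliberate exploration improves on saturated certainty equivalence in the limit $\delta\to0$.

The rates in Theorems 1 and 2 are already unavoidable when the task is to hold a set point. In that case $v$ is a function of $x$, and we write $u_\theta(x)$ for the exact linearizing input of $G_\theta$.

**Theorem 4.** *Let $|\gamma|=n$ and $\varrho<\infty$, let $y_d$ be constant, and let $e(0)=0$.*

*(a) Let $\Theta\subset\mathbb R^m$ be compact, and let the models (8) satisfy Assumption 1 for $\theta\in\Theta$. Suppose that no parameter is redundant: for $\theta\in\Theta$ and $\vartheta\ne0$, the function $\Phi(x,u_\theta(x))\vartheta$ does not vanish identically on any neighborhood of the set point. Then for every admissible controller and Lebesgue-almost every $\theta\in\Theta$,*

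$$
\liminf_{T\to\infty}\frac{J(T)}{\ln T}\ge m\sigma^2\qquad\text{almost surely.}
$$

*(b) Consider the plants with $A_p=I$ for which $b_p$ and its derivatives up to order $\alpha\ge1$ are bounded by $1$. There is $c>0$ such that, for every admissible controller and all large $T$, one of these plants has $J(T)\ge cT^{n/(n+2\alpha)}$ with probability at least $1/2$.*

## IV. Example

Consider the frictionless double pendulum of [1], with joint angles $y$, inertia matrix $D(y)$, and gravity and Coriolis terms $g(y,\dot y)$. Suppose that its two motors may have been swapped or reversed, so that

$$
D(y)\ddot y+g(y,\dot y)=Eu,
$$

where $E$ is one of the eight signed $2\times2$ permutation matrices. Add noise of intensity $\sigma^2I$ to the accelerations. The eight decoupling matrices $D^{-1}E$ average to zero. No convex set of invertible matrices contains them, and a uniformly weighted estimator starts at $\hat A=0$.

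First let the masses and lengths be known, let $y_d$ be constant, and let $\varrho=\infty$. The exact controller is $E^{-1}(Dv+g)$. The part of $Dv+g$ which is odd in $\dot y$ is $-2D\dot y$, so the values of $Dv+g$ span $\mathbb R^2$ and the eight controllers differ. By Theorem 3, the optimal worst-case expected cost over the infinite horizon is exactly $2\sigma^2\ln8\approx4.16\,\sigma^2$, whatever the masses, lengths and initial state.

If the two masses and two lengths are also unknown, the plant belongs to one of eight $4$-parameter families. For any $\varrho<\infty$, Theorem 2 keeps both angles within $\varrho$ of their nominal trajectories forever, and gives $J(T)\le(4+o(1))\sigma^2\ln T$. This holds for every reference satisfying Assumption 3, whether or not it is exciting.

## V. Conclusion

Singularities of the estimated decoupling matrix need not add more than an arbitrarily small amount to the cost of adaptive feedback linearization. Learning to track then reduces to learning to predict. This gives almost sure safety for arbitrary minimum phase plants in normal form, optimal learning rates, and an exact description of the attainable costs for finite model classes. The results use continuous state measurement, matched noise and inputs of unrestricted size. The exact cost under a fixed sampling period or a hard input bound remains open.

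## Appendix

Appendix A collects three auxiliary lemmas. Appendices B–D prove Lemmas 1–3, and Appendices E–H prove Theorems 1–4.

### A. Auxiliary Lemmas

**Lemma 4.** *Let $f$ be progressively measurable and locally square integrable on $[0,\tau)$. For $\beta,h>0$,*

$$
\mathbb P\Big\{\int_0^tf^TdM>\beta\|f\|_t^2+h\ \text{ for some }t<\tau\Big\}\le\exp(-2\beta h/\sigma^2).
$$

*In particular, almost surely $\int_0^tf^TdM\le\beta\|f\|_t^2+C$ for all $t<\tau$.*

*Proof.* Since $|\Sigma|\le\sigma$, the process $\exp\big(\frac{2\beta}{\sigma^2}(\int_0^tf^TdM-\beta\|f\|_t^2)\big)$ is a positive local supermartingale starting at $1$. Apply the maximal inequality. ∎

The next two lemmas use the setting of Section III-D. For a plant $G$, let $\mathbb P_G$ be the closed-loop probability. Regard $J_G(T)=\|G(x)\bar u-v\|_T^2$ as a functional of $(z,\omega)$. By (14),

$$
J_G(T)+J_{G'}(T)\ge\mathcal S_T(G,G'). \tag{16}
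$$

The ideal loop has infinite lifetime, by (6) with $r=0$.

**Lemma 5.** *Let the controller be admissible for $G$, and let $T\in(0,\infty]$. If the event $F\subset\{J_G(T)<\infty\}$ is determined by $\omega$ and the path of $z$ up to time $T$, then*

$$
\mathbb Q(F)=\mathbb E_G\Big[1_F\exp\Big(-\frac1{\sigma^2}\int_0^Tr^TdM-\frac{J(T)}{2\sigma^2}\Big)\Big]. \tag{17}
$$

*Hence, for $\ell,\beta,h>0$,*

$$
\mathbb P_G\{J(T)\le\ell\}\le\exp\Big(-\frac{2\beta h}{\sigma^2}\Big)+\exp\Big(\frac{2h+(1+2\beta)\ell}{2\sigma^2}\Big)\,\mathbb Q\{J_G(T)\le\ell\}. \tag{18}
$$

*Proof.* Let $\tau_R=\inf\{t:J(t)\ge R\}$. The exponential in (17), evaluated at $\tau_R$ in place of $T$, satisfies Novikov's condition and so defines a probability measure. By Girsanov's theorem, under this measure the pair $(\tilde z,\omega)$ has law $\mathbb Q$, where $\tilde z(t)=\int_0^{t\wedge\tau_R}r+M(t)$.

The paths $z$ and $\tilde z$ agree up to $\tau_R$. Since $J_G$ is nonanticipative, the event $\{J_G(T)<R\}$ is the same for both paths, and on it they agree up to $T$. This proves (17) for $F\cap\{J_G(T)<R\}$. Now let $R\to\infty$.

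For (18), take $F=\{J_G(T)\le\ell\}$, and restrict the expectation in (17) to the event $\int_0^Tr^TdM\le\beta J(T)+h$. Lemma 4 bounds the probability of the complement. ∎

**Lemma 6.** *In the setting of Theorem 4, there are $c,T_0>0$ and a cube $O$ centered at the set point such that, for every Borel set $E\subset O$ of volume $|E|$ and every $T\ge T_0$,*

$$
\mathbb Q\Big\{\int_0^T1_E(x)\,dt<c|E|^2T\Big\}\le\exp(-c|E|^4T).
$$

*Proof.* Place the set point at the origin, so that $x=e$. Under $\mathbb Q$, this is a bounded, time-homogeneous Markov process.

Let $e'$ solve (5) with $\nu=0$ and $z=\sigma W$, and let $t\in[1,2]$. By controllability, $e'(t)$ is Gaussian with covariance bounded above and below. The path on $[0,t]$ is the sum of a uniformly bounded linear function of $(e'(0),e'(t))$ and an independent centered Gaussian bridge. The bridge is small whenever $\sup_{[0,2]}|W|$ is small. It therefore lies in any given ball about zero with probability bounded below, uniformly in $t$. For a small enough cube $O$, any $e'(0)\in O$ and any $E\subset O$, it follows that

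$$
\mathbb P\big\{e'(t)\in E,\ \textstyle\sup_{[0,t]}|\Lambda e'|\le\varrho/2\big\}\ge c|E|.
$$

The term $\nu$ is bounded on $\{|s|\le\varrho/2\}$. Girsanov's theorem and the Cauchy–Schwarz inequality then show that the ideal loop, started in $O$, lies in $E$ at time $t$ with probability at least $c|E|^2$.

Next we show that the ideal loop reaches $O$. The drift of $|s|^2$ is at most $-1$ when $|s|\ge\varrho'$, for some $\varrho'<\varrho$. From any state, $s$ thus enters $\{|s|\le\varrho'\}$ within time $2\varrho^2$ with probability at least $1/2$. From there, consider the path which moves linearly to zero in unit time and then rests for a long fixed time. The drift of $s$ is bounded near such paths. By Girsanov's theorem, $s$ follows the path to any fixed accuracy with probability bounded below. Since $e$ is the output of a stable filter with bounded state and input $s$, this brings $e$ into $O$.

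By the strong Markov property, there is $T_0$ such that in each window of length $T_0$ the conditional expected time spent in $E$ is at least $c|E|^2$. Apply the Azuma–Hoeffding inequality to consecutive windows. ∎

### B. Proof of Lemma 1

In channel $j$, the entries of $e-e^\circ$ are the responses to $s_j$, from zero initial state, of the stable proper filters $p^l/(p+1)^{\gamma_j-1}$, $0\le l<\gamma_j$. Hence

$$
\sup_{[0,t]}|e|\le C\big(1+\sup_{[0,t]}|s|\big),\qquad \|e\|_t\le C(1+\|s\|_t), \tag{19}
$$

with $C$ deterministic.

Put $\mu=|\nabla U(s)|$. If $\varrho<\infty$, then $U$ is convex, $\nabla U=2s/(\varrho^2-|s|^2)$, and

$$
\operatorname{tr}\nabla^2U=\mu^2+\frac{2q}{\varrho^2-|s|^2}\le\mu^2+\frac{q\mu}{\varrho}+\frac{2q}{\varrho^2}.
$$

By (5), the drift of $U(s)$ is at most $-\sigma^2\mu^2+\mu|r|+\frac{\sigma^2}2\operatorname{tr}\nabla^2U$. If $\varrho=\infty$, it is at most $-\mu^2/2+\mu|r|+q\sigma^2$. In both cases, Young's inequality gives

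$$
dU\le\big[-c\mu^2+C(1+|r|^2)\big]dt+\nabla U^TdM.
$$

Lemma 4 with $\beta=c/2$ yields $U+\frac c2\|\mu\|_t^2\le C(1+t+J(t))$. Both $|s|$ and $|\nu|$ are bounded by multiples of $\mu$, so (2) and (19) give (6).

Let $\varrho<\infty$. Then $|s|<\varrho$ on $[0,\tau)$, so (19) and Assumptions 2 and 3 confine $x$ to a deterministic compact set $X$. The filter $1/(p+1)^{\gamma_j-1}$ has gain $1$ in the supremum norm, so $|y_j-y^\circ_j|<\varrho$. Finally, $b_p$ and $A_p^{-1}$ are bounded on $X$, and (7) follows from (3) and (6). ∎

### C. Proof of Lemma 2

Write $S=\Sigma\Sigma^T\preceq\sigma^2I$.

(a) We have $\Delta=\Phi\phi$, so (4) and (9) give $d(P^{-1}\phi)=\Phi^TdM$. On the event in the definition of regularity, $\Phi$ is square integrable on $[0,\tau)$. Then $P^{-1}$ and $P^{-1}\phi$ converge at $\tau$, and $P^{-1}\succeq P(0)^{-1}$, so $\hat G$ converges.

Itô's formula for $V=(P^{-1}\phi)^TP(P^{-1}\phi)$ gives

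$$
dV=-|\Delta|^2dt+2\Delta^TdM+\operatorname{tr}(P\Phi^TS\Phi)\,dt.
$$

The trace is at most $\sigma^2\operatorname{tr}(P\Phi^T\Phi)=\sigma^2\frac d{dt}\ln\det P^{-1}$. The last two terms vanish when $\Sigma=0$.

(b) Put $Y_i=\exp\big(\sigma^{-2}\int_0^t\Delta_i^TdM-\|\Delta_i\|_t^2/2\sigma^2\big)$. By (4), the ratio $L_i/Y_i$ does not depend on $i$, so we may replace $L_i$ by $Y_i$ in (10). We have

$$
dY_i=Y_i\Big[\frac{\Delta_i^TdM}{\sigma^2}-\frac{\Delta_i^T(\sigma^2I-S)\Delta_i}{2\sigma^4}\,dt\Big],
$$

so each $Y_i$ is a positive local supermartingale.

Fix an integer $R$, and let $g_i=1+\sup_{|x|\le R}|G_i(x)|$. The maximal inequality and monotone convergence give

$$
\mathbb P\Big\{\sup_{t<\tau}\sum_{i>N}\pi_ig_iY_i(t)>\epsilon\Big\}\le\frac1\epsilon\sum_{i>N}\pi_ig_i .
$$

The supremum decreases with $N$, so it tends to zero almost surely. Both series in (10) therefore converge uniformly on every subinterval of $[0,\tau)$ on which $x$ is bounded, and $\hat G$ is continuous. On the event in the definition of regularity, $\|\Delta_i\|_\tau<\infty$ for every $i$. Each $Y_i$ then has a positive finite limit, and uniform convergence shows that $\hat G$ has a limit.

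Let $Z_N=\sum_{i\le N}\pi_iY_i$. Let $\langle\cdot\rangle$ denote the average over $i\le N$ with weights $\pi_iY_i/Z_N$, and put $\Delta^N=\langle\Delta_i\rangle$. Then

$$
d\ln Z_N=\frac{(\Delta^N)^TdM}{\sigma^2}-\frac{\langle\Delta_i^T(\sigma^2I-S)\Delta_i\rangle+(\Delta^N)^TS\Delta^N}{2\sigma^4}\,dt.
$$

By Jensen's inequality, the last numerator is at least $\sigma^2|\Delta^N|^2$. Since $Z_N(0)\le1$ and $Z_N\ge\pi_iY_i$ for $i\le N$,

$$
\ln\pi_i+\ln Y_i(t)\le\frac1{\sigma^2}\int_0^t(\Delta^N)^TdM-\frac{\|\Delta^N\|_t^2}{2\sigma^2}.
$$

As $N\to\infty$, we have $\Delta^N\to\Delta$ uniformly on compact subintervals of $[0,\tau)$. The stochastic integrals thus converge locally uniformly in probability. Passing to the limit and rearranging gives (12). ∎

### D. Proof of Lemma 3

In both branches of the input rule, $\hat r_k$ is $-a(t_k)$ times a number in $[0,1]$. It is nonzero only if $|u_k|=\kappa(1+|a(t_k)|)$. Hence

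$$
\hat r_k\ne0\quad\Longrightarrow\quad|u_k|\ge\kappa(1+|\hat r_k|). \tag{20}
$$

Call a maximal interval on which $\kappa$ is constant a *stage*.

(a) During a stage, the integral of $|\hat r_k|^2$ is at most $\delta^2/\kappa$. Summing over $\kappa=2,4,8,\dots$ shows that the step function with values $\hat r_k$ has $L^2$ norm at most $\delta$. By (13), $\hat r$ differs from it by at most $\delta/(1+t)$, which has $L^2$ norm $\delta$. Thus $\|\hat r\|_t\le2\delta$, and (a) follows from $r=\hat r-\Delta$.

(b) By (20), every completed stage with gain $\kappa$ satisfies

$$
\int_{\text{stage}}|u|^2\,1_{\{\hat r_k\ne0\}}\,dt\ge\kappa^2\cdot\frac{\delta^2}{\kappa}=\kappa\delta^2. \tag{21}
$$

Suppose that $\tau<\infty$ and $J(\tau)<\infty$. By (6), $s$ stays in a compact subset of $\{|s|<\varrho\}$. By (19) and Assumptions 2 and 3, $x$ and $v$ are bounded. The drift of $x$ is then integrable on $[0,\tau)$, so $x$, $s$ and $v$ have finite limits at $\tau$. The only remaining possibility is that $t_k\uparrow\tau$.

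Since $A_p^{-1}(x)$ is bounded along the trajectory, $u=A_p^{-1}(r+v-b_p)$ is square integrable on $[0,\tau)$. By (21), there are finitely many stages. By regularity, $\hat A$ and $a$ have finite limits at $\tau$. The inputs $u_k$ are therefore bounded, and

$$
|\hat r(t_{k+1}^-)-\hat r_k|\le|\hat A(t_{k+1})-\hat A(t_k)|\,|u_k|+|a(t_{k+1})-a(t_k)|\to0.
$$

In the last stage, however, every sample is triggered by the first condition in (13). The left side is then at least $\delta/(1+\tau)$, a contradiction. ∎

### E. Proof of Theorem 1

(a) Lemma 2 gives $V+\|\Delta\|_t^2\le V(0)$. Lemma 3 then gives the bound on $J$ and shows that $\tau=\infty$. The estimate $\hat\theta$ is bounded because $P^{-1}\succeq P(0)^{-1}$. Since $\dot e=(A+BK)e+Br$ with $r\in L^2$, we have $e\to0$. Thus $x$, $v$ and $a$ are bounded.

It follows from (3) that $|r|\ge2c|u|-C$ for some $c>0$. Once $\kappa\ge C/c$, (20) gives $|r|\ge c|u|$ whenever $\hat r_k\ne0$. By (21), each further completed stage adds at least $c^2\kappa\delta^2$ to $J$. Since $J(\infty)<\infty$, the gain $\kappa$ is bounded, and hence so is $u$.

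(b) On $X$ we have $|\Phi|\le C(1+|u|)$. By (7),

$$
\ln\det\big(P(0)P(t)^{-1}\big)\le C+m\ln(1+t+J(t)).
$$

Apply Lemma 4 with a small $\beta$ to the integral in (11), and then use Lemma 3(a). For every $\epsilon>0$ we obtain

$$
J(t)\le C+(1+\epsilon)m\sigma^2\ln(1+t+J(t)),\qquad t<\tau.
$$

This implies $J(t)\le C(1+t)$, so $\tau=\infty$ by Lemma 3(b). Substitute this linear bound on the right and let $\epsilon\to0$. ∎

### F. Proof of Theorem 2

*Step 1: an oracle inequality.* Let $X$ be as in Lemma 1, and put $d_i=\|G_i-G_p\|_X$. Consider any dictionary with $\inf_id_i=0$. We claim that $\tau=\infty$ almost surely and that, for every $\epsilon>0$,

$$
J(T)\le C+\inf_i\Big\{(2+\epsilon)\sigma^2\ln\frac1{\pi_i}+C(1+T)d_i^2\Big\}\qquad\text{for all }T. \tag{22}
$$

Fix $\beta\in(0,1/2)$ and $R>0$. Apply Lemma 4 to $-\Delta_i$, with $1/\beta$ in place of $\beta$ and with $h=\beta\sigma^2(\ln(1/\pi_i)+R)/2$. The failure probabilities sum over $i$ to at most $\exp(-R)$. Letting $R\to\infty$ shows that almost surely, for all $i$ and all $t<\tau$,

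$$
-2\int_0^t\Delta_i^TdM\le\frac2\beta\|\Delta_i\|_t^2+\beta\sigma^2\ln\frac1{\pi_i}+C.
$$

Lemma 4 also gives $2\int_0^t\Delta^TdM\le2\beta\|\Delta\|_t^2+C$. By Lemma 3(a), $J(t)\le(1+\beta)\|\Delta\|_t^2+C$. By (7),

$$
\|\Delta_i\|_t^2\le d_i^2\,(t+\|u\|_t^2)\le Cd_i^2(1+t+J(t)).
$$

Inserting these bounds into (12), with $\beta$ small, gives

$$
J(t)\le C+(2+\epsilon)\sigma^2\ln\frac1{\pi_i}+Cd_i^2(1+t+J(t))\qquad\text{for all }i\text{ and }t<\tau. \tag{23}
$$

Since (23) holds for all $i$ at once, on each sample path we may choose $i$ with $Cd_i^2\le1/2$. This gives $J(t)\le C(1+t)$, so $\tau=\infty$ by Lemma 3(b). Substituting the linear bound into (23) proves (22). Lemma 1 now gives the bounds on the state and the outputs.

*Step 2: the dictionary.* Form the following classes of maps, each defined on a closed ball of integer radius centered at the origin of $\mathbb R^n$.

- For each such ball and all integers $\alpha,R\ge1$, take the maps whose derivatives of order less than $\alpha$ are bounded by $R$ and are $R$-Lipschitz.
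- For each such ball and each listed family, take $\{G_\theta:\theta\in\Theta'\}$. Here $\Theta'$ is any closed ball with rational center and radius whose product with the state ball lies in the domain of the family.
- For each such ball and each listed model, take the restriction of that model alone.

There are countably many classes. Enumerate them as $\mathcal C_l$, defined on balls $X_l$. Each is totally bounded in the supremum norm, and is bounded by some number $R_l$.

For $j\ge1$, choose a smallest $2^{-j}$-net $\mathcal N_{l,j}\subset\mathcal C_l$. Extend its members to $\mathbb R^n$ by composing them with the projection onto $X_l$. Give each member a weight proportional to

$$
\frac{2^{-l}}{(1+R_l)\,j^2\,|\mathcal N_{l,j}|}.
$$

These weights can be normalized, and they satisfy $\sum_i\pi_i\sup_x|G_i(x)|<\infty$. The dictionary does not depend on the plant.

*Step 3: the rates.* Since $G_p$ is locally Lipschitz, it belongs to a class of the first kind with $X_l\supset X$. Step 1 therefore applies to every plant. For any class which contains $G_p$ and has $X_l\supset X$, (22) gives, with $C$ independent of $j$,

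$$
J(T)\le C+(2+\epsilon)\sigma^2\big(\ln|\mathcal N_{l,j}|+2\ln j\big)+C(1+T)4^{-j}.
$$

In case (a), the Kolmogorov–Tikhomirov entropy bound [25, Theorem 2.7.1] states that $\ln|\mathcal N_{l,j}|\le C2^{jn/\alpha}$. Choose $2^j$ of order $T^{1/(n+2\alpha)}$.

In case (b), compactness of the state ball provides a class of the second kind which contains $G_p$. The map $\theta\mapsto G_\theta$ is Lipschitz on it, so $\ln|\mathcal N_{l,j}|\le mj\ln2+C$. Choosing $2^j$ of order $\sqrt T$ gives $J(T)\le(1+\epsilon/2)m\sigma^2\ln T+O(\ln\ln T)$. Let $\epsilon\to0$.

In case (c), some $d_i$ is zero, and (22) bounds $J(\infty)$. ∎

The random constants above arise only from Lemma 4, whose tail bound does not depend on the plant. The bound in (a) is therefore also uniform in probability over the class in Theorem 4(b).

### G. Proof of Theorem 3

(a) On plant $G_i$ we have $\Delta_i=0$, and (12) becomes

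$$
\|\Delta\|_t^2\le2\sigma^2\ln\frac1{\pi_i}+2\int_0^t\Delta^TdM.
$$

Take expectations along a localizing sequence and use monotone convergence. This gives $\mathbb E\|\Delta\|_\tau^2\le2\sigma^2\ln(1/\pi_i)$. Lemma 3 shows that $\tau=\infty$, and Minkowski's inequality gives the bound on $J_i$.

By Lemma 4 with $\beta=1/4$ and $h=2\sigma^2\ln(1/\lambda)$, with probability at least $1-\lambda$ we have

$$
\|\Delta\|_t^2\le4\sigma^2\ln(1/\pi_i)+8\sigma^2\ln(1/\lambda)\qquad\text{for all }t.
$$

Lemma 3(a) gives the second bound.

(b) Let $F_i=\{J_{G_i}(\infty)<\infty\}$. By (16) and distinguishability, $\mathbb Q(F_i\cap F_j)=0$ for $i\ne j$. Hence $\sum_i\mathbb Q(F_i)\le1$.

If $J_i<\infty$, then $\mathbb P_{G_i}(F_i)=1$, and $\int_0^\infty r^TdM$ has mean zero under $\mathbb P_{G_i}$. Jensen's inequality in (17) gives $\mathbb Q(F_i)\ge\exp(-J_i/2\sigma^2)$. This bound is trivial if $J_i=\infty$. Summing over $i$ proves (15).

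Now suppose that $\sum_i\exp(-\ell_i/2\sigma^2)<1$, and take $\pi_i$ proportional to $\exp(-\ell_i/2\sigma^2)$. Then $2\sigma^2\ln(1/\pi_i)<\ell_i$, so part (a) meets the budgets when $\delta$ is small. If the sum exceeds $1$, meeting them would contradict (15).

Finally, (15) implies $\max_iJ_i\ge2\sigma^2\ln N$. By Gibbs' inequality, it also implies $\sum_i\pi_iJ_i\ge2\sigma^2H(\pi)$. Part (a) approaches these two values as $\delta\to0$, with uniform weights and with weights $\pi$ respectively. ∎

### H. Proof of Theorem 4

Let $O$ be the cube of Lemma 6.

(a) By non-redundancy and compactness, there are finitely many balls in $O$ and a constant $c>0$ with the following property. For every $\theta\in\Theta$ and every unit vector $\vartheta$, we have $|\Phi(x,u_\theta(x))\vartheta|\ge c$ on one of the balls.

For $x\in O$, for $\theta,\theta'\in\Theta$ and for any $u$, we have $u-u_\theta=A_\theta^{-1}(G_\theta\bar u-v)$. Therefore

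$$
|\Phi(x,u_\theta)(\theta'-\theta)|=|G_{\theta'}\bar u_\theta-v|\le|G_{\theta'}\bar u-v|+|A_{\theta'}A_\theta^{-1}|\,|G_\theta\bar u-v|,
$$

and the factor $|A_{\theta'}A_\theta^{-1}|$ is uniformly bounded. Apply Lemma 6 to each ball. Outside an event of $\mathbb Q$-probability $O(\exp(-cT))$,

$$
\mathcal S_T(G_\theta,G_{\theta'})\ge cT|\theta-\theta'|^2\qquad\text{for all }\theta,\theta'\in\Theta.
$$

Fix $0<m'<m$, and let $\ell=m'\sigma^2\ln T$. Outside the exceptional event, (16) shows that the set $\{\theta\in\Theta:J_{G_\theta}(T)\le\ell\}$ has diameter at most $\sqrt{2\ell/(cT)}$. By Fubini's theorem,

$$
\int_\Theta\mathbb Q\{J_{G_\theta}(T)\le\ell\}\,d\theta=O\big((\ln T/T)^{m/2}\big). \tag{24}
$$

Choose $\beta>0$ with $(1+2\beta)m'<m$. For $T=2^j$ with $j\ge2$, apply (18) with $h=\sigma^2\beta^{-1}\ln j$:

$$
\mathbb P_{G_\theta}\{J(T)\le\ell\}\le j^{-2}+j^{1/\beta}\,T^{(1+2\beta)m'/2}\,\mathbb Q\{J_{G_\theta}(T)\le\ell\}.
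$$

By (24), the integral over $\Theta$ of the right side is summable in $j$. The right side itself is thus summable for almost every $\theta$. For such $\theta$, the Borel–Cantelli lemma gives $J(2^j)>m'\sigma^2\ln2^j$ for all large $j$, almost surely. Since $J$ is nondecreasing, $\liminf J(T)/\ln T\ge m'\sigma^2$. Let $m'\uparrow m$ along a sequence.

(b) Let $L=\lceil T^{1/(n+2\alpha)}\rceil$, and divide $O$ into $L^n$ equal cubes. Let $\psi_l$ be a rescaled copy of a fixed smooth bump function, supported in the $l$-th cube and equal to $1$ on the concentric cube of half the side length. For $\theta\in\{-1,1\}^{L^n}$, put

$$
b_\theta=c_0L^{-\alpha}\sum_l\theta_l\psi_l\,(1,0,\dots,0)^T,\qquad G_\theta=[\,b_\theta\ \ I\,].
$$

For a small $c_0$ independent of $L$, these plants belong to the class. By Hoeffding's inequality and greedy selection, there are at least $\exp(L^n/8)$ sign vectors of which any two differ in at least $L^n/4$ places. Keep only these.

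For any two of them, the integrand in (14) is $\frac12|b_\theta-b_{\theta'}|^2$. This equals $2c_0^2L^{-2\alpha}$ on a set of volume at least $2^{-n-2}|O|$. By Lemma 6, outside an event of $\mathbb Q$-probability at most $4^{L^n}\exp(-cT)$, every pair satisfies

$$
\mathcal S_T(G_\theta,G_{\theta'})\ge cL^{-2\alpha}T\ge c_1L^n .
$$

Let $\ell=c_2L^n$, where $0<c_2<\min(c_1/2,\sigma^2/16)$. Outside the exceptional event, (16) shows that the events $\{J_{G_\theta}(T)\le\ell\}$ are disjoint. Since $L^n=o(T)$, for large $T$ some $\theta$ has $\mathbb Q\{J_{G_\theta}(T)\le\ell\}\le2\exp(-L^n/8)$. Applying (18) with $\beta=1/2$ and $h=\ell$ gives

$$
\mathbb P_{G_\theta}\{J(T)\le\ell\}\le\exp(-\ell/\sigma^2)+2\exp\big(2\ell/\sigma^2-L^n/8\big).
$$

The right side tends to zero as $T\to\infty$, and $\ell\ge c_2T^{n/(n+2\alpha)}$. ∎
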